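# Optimal Selection and Testing for Seamless II/III Trials with Covariate Adaptive Randomization

Claude

*Autonomous unpublished manuscript*

*Abstract:* A seamless phase II/III trial needs a selection rule, a multiplicity adjustment and a function that combines the two stages. Many valid choices are known, and we determine the best one. Power is guaranteed over all configurations in which some treatments have effect at least $\delta_1$ and the rest have effect at most $\delta_0$. The competitors are all procedures that keep their level when Stage 1 results in the experimental arms are made worse, a class containing the usual closed combination tests. With equal allocation and $0\le\delta_0\le\delta_1/2$, the unique maximin procedure in the normal model selects the leading arm and applies an explicit new combination function to Dunnett's $p$-value. The threshold $1/2$ is sharp. For binary outcomes, the same power is a local asymptotic upper bound over all covariate-adaptive randomization schemes with limiting equal allocation, all working models and all selection rules. A model-robust test with strong familywise error control attains it. We also optimize the Stage 2 sample size and give a uniform improvement of the inverse-$\chi^2$ method.

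## 1 Introduction

A seamless phase II/III trial compares $K$ treatments with a control, carries one forward, and uses both stages to confirm it. The designer chooses a selection rule, a test for intersection hypotheses and a combination function. The closure principle makes a wide range of choices valid (Bauer and Kieser, 1999; Bretz et al., 2006), but does not say which to use.

Ma, Wang and Zhu (2022) studied these trials under covariate-adaptive randomization (CAR). Yi and Xia (2025) extended the analysis to discrete outcomes and misspecified generalized linear models. They apply Dunnett's (1955) test to model-robust Wald statistics and combine the stages by the inverse-$\chi^2$ method (Bauer and Köhne, 1994). Their gain in power comes from correcting the standard errors. This leaves open how much power such a trial can have, and which procedure delivers it.

The main alternatives are the pooled test of Thall, Simon and Ellenberg (1988), the inverse normal combination (Lehmacher and Wassmer, 1999) and the adaptive Dunnett test (Koenig et al., 2008). They have mostly been compared numerically (Jennison and Turnbull, 2007; Friede and Stallard, 2008).

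The closest work to ours is Hampson and Jennison (2015). For normal data and a fixed selection rule, they maximize power at specified configurations by solving numerically calibrated Bayes problems. They find that the pooled test is optimal when the other effects are exactly half the largest. When the other effects are smaller, the likelihood ratio rewards poor results in the dropped arms, which no closed test built from monotone $p$-values does. To our knowledge, the best closed test in this range has not been identified. The range includes the basic case of one effective treatment among ineffective ones.

For single-stage problems, Lehmann, Romano and Shaffer (2005) established maximin properties of stepwise tests among monotone procedures. We take the monotonicity requirement from them. See also Rosset et al. (2022) and Li and Dong (2026) on optimal multiple testing, and Brannath and Bauer (2004) on optimal conditional error functions in two-arm trials.

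This paper makes three contributions. First, it shows that in the range above Dunnett's $p$-value retains everything a monotone procedure can use. Second, it finds the unique maximin procedure, for every $K$, every level and all stage sizes, and identifies exactly when Dunnett's test ceases to be optimal. Third, it proves that the resulting power is the attainable limit for binary outcomes under CAR, among procedures with access to all patient-level data.

Section 2 sets out the problem, Section 3 states the results, and Section 4 applies them to standard procedures. Section 5 discusses their scope. Proofs are in the Supplementary Material.

### 1.1 Notation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$ for $\alpha\in(0,1)$. Vector inequalities and monotonicity are coordinatewise. For $s>0$, the best level-$a$ test of $N(0,1)$ against $N(s,1)$ has power
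$$\Psi_s(a)=\Phi\{\Phi^{-1}(a)+s\}.$$
This function is continuous, increasing and strictly concave on $[0,1]$.

## 2 Seamless Phase II/III Trial with CAR

### 2.1 An overview of the problem

We begin with the normal model. Let $K\ge2$, $0<\rho<1$ and $\tau>0$. The Stage 1 statistics are
$$Z\sim N(\theta,\Sigma),\qquad \Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top,$$
where $\theta_k$ is the standardized effect of arm $k$. Equal allocation gives $\rho=1/2$. If arm $k$ is selected, Stage 2 supplies an independent $U\sim N(\tau\theta_k,1)$. Write $M=\max_kZ_k$ and $\hat k=\arg\max_kZ_k$, and let $F$ be the distribution function of $M$ at $\theta=0$.

A *procedure* $\varphi$ selects arm $k$ with probability $q_k(z)$, where $\sum_kq_k\le1$. It selects and confirms arm $k$ with probability $\varphi_k(z,u)\le q_k(z)$. Its *conditional error* is
$$A(z)=\sum_k\int\varphi_k(z,u)\phi(u)\,du .$$
It controls the familywise error rate (FWER) strongly if, at every $\theta$, it confirms an arm with $\theta_k\le0$ with probability at most $\alpha$.

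We measure power as Thall, Simon and Ellenberg (1988) do. Fix $0\le\delta_0<\delta_1$. Call arm $k$ *good* if $\theta_k\ge\delta_1$ and *poor* if $\theta_k\le\delta_0$. Let $\Theta$ contain the configurations in which each arm is good or poor and at least one is good. The *guaranteed power* is
$$\Pi(\varphi)=\inf_{\theta\in\Theta}P_\theta(\text{a good arm is confirmed}).$$

**Definition 1.** A procedure belongs to $\mathcal M_\alpha$ if $A\le\bar A$ for some nondecreasing $\bar A:\mathbb R^K\to[0,1]$ with $E_0\bar A(Z)\le\alpha$.

The smallest candidate for $\bar A$ is $\sup_{z'\le z}A(z')$. The definition thus asks that the level survive the least favourable data-dependent lowering of the Stage 1 statistics. Such lowering occurs, for example, when patients in a dropped arm stop treatment and are counted as nonresponders.

Every closed test whose global test has a nondecreasing conditional error lies in $\mathcal M_\alpha$, whatever its selection rule. This includes the Bonferroni, Simes and Dunnett tests with any monotone combination function. The class also contains the pooled test and the conventional analysis of Stage 2 alone.

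A *Dunnett combination test* selects $\hat k$ and confirms it when $1-\Phi(U)<a(M)$, where $a$ is nondecreasing and $E_0a(M)\le\alpha$. Its final decision uses only $P_1=1-F(M)$ and $P_2=1-\Phi(U)$.

### 2.2 Covariate-adaptive randomization

For the trial itself, consider binary outcomes. Stage 1 has $(K+1)n$ patients and Stage 2 has $2n_2$, with $n_2/n\to\tau^2$.

**Assumption 1.**

1. Patients' strata are independent and take finitely many values $s$, with probabilities $\pi_s>0$.
2. In each stage, assignments depend only on that stage's strata and on independent random numbers. The number of patients in a given arm and stratum $s$, divided by $n$ in Stage 1 or by $n_2$ in Stage 2, tends to $\pi_s$ in probability.
3. Given strata and assignments, outcomes are independent, with success probability $p_{jk}(s)$ in stage $j$ and arm $k\in\{0,\dots,K\}$. The effect $\Delta_k=\sum_s\pi_s\{p_{jk}(s)-p_{j0}(s)\}$ is the same in both stages.

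This covers complete randomization, stratified permuted blocks, and the Pocock–Simon and Hu–Hu schemes considered by Yi and Xia (2025). No regression model is assumed, and the control response may change between stages.

A *recoding* is a possibly randomized rule that looks at the Stage 1 data and changes at most $C\sqrt n$ successes in the experimental arms to failures, for some constant $C$. A sequence of procedures has *robust level* $\alpha$ on a model if the following holds along every sequence in the model with all $\Delta_k=0$ and under every recoding: its probability of confirming any arm has upper limit at most $\alpha$. This is the patient-level form of Definition 1. It does not otherwise restrict how the data are used.

### 2.3 Wald statistics and Dunnett's test

Let $\hat\pi_s$ and $\hat p_k(s)$ be the Stage 1 stratum frequencies and response rates. Put
$$\hat\mu_k=\sum_s\hat\pi_s\hat p_k(s),\qquad \hat v_k=\sum_s\hat\pi_s\hat p_k(s)\{1-\hat p_k(s)\},$$
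$$\hat\Gamma_{kl}=\hat v_k1\{k=l\}+\frac1{K+1}\sum_s\hat\pi_s\{\hat p_k(s)-\hat\mu_k\}\{\hat p_l(s)-\hat\mu_l\}.$$
These are the model-robust estimates for a saturated working model. Let $W_k$ be the Wald statistic for $\hat\mu_k-\hat\mu_0$ based on the covariance estimate $\hat\Gamma/n$. Let $P_1$ be Dunnett's $p$-value for $\max_kW_k$, computed from the estimated correlation matrix. Let $U$ be the corresponding two-arm Wald statistic in Stage 2.

## 3 Theoretical Properties

The first result settles the selection rule and the intersection test. Put
$$\bar\theta=\frac{\rho\sum_k\theta_k}{1+(K-1)\rho}.$$
With equal allocation, this is the mean effect over all arms, counting the control as zero.

**Theorem 1 (Reduction to Dunnett's test).** *For each $\varphi\in\mathcal M_\alpha$, the function $a(z)=E_0\{\bar A(Z)\mid M=z\}$ defines a Dunnett combination test with the following property. Let $\theta$ have a unique largest effect, which is positive, and let all its other effects be at most $\bar\theta$. Then this test confirms the best arm with probability at least that of $\varphi$, averaged over relabellings of the arms.*

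The same test works simultaneously for all these configurations. To choose the combination function, define
$$G(z)=\int\Phi\big(\sqrt{1-\rho}\,z+\sqrt\rho\,x\big)^{K-1}\phi(x)\,dx,\qquad b=\frac{\rho\delta_1-\delta_0}{1-\rho},$$
$$T(z)=z+\frac1{\delta_1}\log\frac{G(z+b)}{G(z)} .$$
Let $\varphi^*$ select $\hat k$ and confirm it when
$$T(M)+\tau U>c,\tag{3.1}$$
where $c$ gives rejection probability $\alpha$ at $\theta=0$. With $a^*(z)=\Phi[\{T(z)-c\}/\tau]$, this means $K\int a^*G\phi=\alpha$. Define
$$\Pi^*=\int\phi(z-\delta_1)\,G(z+b)\,\Psi_{\tau\delta_1}\{a^*(z)\}\,dz .$$

**Theorem 2 (The maximin procedure).**

(a) *The procedure $\varphi^*$ is a Dunnett combination test and controls the FWER strongly. Its guaranteed power is $\Pi^*$, the largest among Dunnett combination tests.*

(b) *If $\delta_0\le\rho\delta_1$, then $\Pi(\varphi)\le\Pi^*$ for every $\varphi\in\mathcal M_\alpha$. Equality holds only if $\varphi_k=\varphi_k^*$ almost everywhere for every $k$.*

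(c) *If $\delta_0>\rho\delta_1$, some procedure in $\mathcal M_\alpha$ with strong FWER control has guaranteed power greater than $\Pi^*$.*

**Remark 1.** Rule (3.1) corresponds to the combination function
$$T\{F^{-1}(1-P_1)\}+\tau\Phi^{-1}(1-P_2).$$
Applying it to every intersection hypothesis gives an ordinary closed test, which reduces to (3.1) when $\hat k$ is selected. Investigators therefore remain free to carry another arm forward without losing FWER control.

**Remark 2.** At $\delta_0=\rho\delta_1$, rule (3.1) is the pooled test, in agreement with Hampson and Jennison (2015). For $\delta_0<\rho\delta_1$, monotonicity is a real restriction, as an argument in the spirit of Tsiatis and Mehta (2003) shows. Given $\hat k=k$ and the residuals $Z_j-\rho Z_k$, replace (3.1) by a cutoff for $Z_k+\tau U$ with the same conditional level. By the Neyman–Pearson lemma, this raises power and keeps the FWER. However, by inequality (S.4) below, the new rule lies outside $\mathcal M_\alpha$.

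Next, let the design also choose $\tau\in[0,\bar\tau]$ after seeing $Z$, with $\tau=0$ meaning that the trial stops. Its *conditional power* is its probability of confirmation given $Z=z$ when the selected arm has effect $\delta_1$. Put
$$\ell(z)=K^{-1}\exp\{\delta_1T(z)-\delta_1^2/2\}.$$

**Theorem 3 (Optimal Stage 2 size).** *Let $\delta_0\le\rho\delta_1$ and $\lambda,\kappa,\bar\tau\in(0,\infty)$. Let $(\tau(z),u(z))$ maximize*
$$\ell(z)\Phi(\tau\delta_1-u)-\lambda\Phi(-u)-\kappa\tau^2\tag{3.2}$$
*over $[0,\bar\tau]\times[-\infty,\infty]$. Select $\hat k$, use $\tau(M)$, and confirm when $U>u(M)$. At $\theta=0$, let $\alpha$ be this design's rejection probability and $\nu$ its mean Stage 2 information $\tau^2$.*

*The design controls the FWER strongly at level $\alpha$. It maximizes guaranteed power among all designs with nondecreasing conditional power whose rejection probability and mean information at $\theta=0$ are at most $\alpha$ and $\nu$.*

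We now return to the trial of Section 2.2. Fix $d_1>0$ and $0\le d_0\le d_1/2$. Good and poor arms are those with $\Delta_k\ge d_1/\sqrt n$ and $\Delta_k\le d_0/\sqrt n$, respectively. Let $\hat\varphi_n$ select the largest $W_k$ and apply (3.1) with
$$\rho=\tfrac12,\qquad \delta_i=d_i/\sqrt{2\hat v_0},\qquad M=F^{-1}(1-P_1).$$
For a response profile $p(s)\in(0,1)$, let $\mathcal P_n(p)$ be the model in which every $|p_{jk}(s)-p(s)|\le n^{-1/4}$. Let $\Pi_n$ denote guaranteed power over this model, with no recoding.

**Theorem 4 (Optimality under CAR).** *Suppose Assumption 1 holds.*

(a) *Along any sequence of response probabilities bounded away from 0 and 1, and under any recoding, the FWER of $\hat\varphi_n$ has upper limit at most $\alpha$.*

(b) *Fix $p$ and let $v=\sum_s\pi_sp(s)\{1-p(s)\}$. Evaluate $\Pi^*$ at $\rho=1/2$ and $\delta_i=d_i/\sqrt{2v}$. Every sequence $\varphi_n$ with robust level $\alpha$ on $\mathcal P_n(p)$ satisfies*
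$$\limsup_n\Pi_n(\varphi_n)\le\Pi^*=\lim_n\Pi_n(\hat\varphi_n).$$

**Remark 3.** The bound is the same for every randomization scheme in Assumption 1, and $\hat\varphi_n$ attains it without knowledge of $p$. No estimate of the imbalance covariance is needed. This last feature is a known benefit of adjusting for all strata (see, e.g., Bannick et al., 2024).

## 4 Application to Important Procedures

### 4.1 Two experimental arms

For $K=2$ and equal allocation, $G(z)=\Phi(z/\sqrt3)$. The designs of Yi and Xia (2025) have 140 patients per arm in Stage 1 and 250 in Stage 2, so $\tau^2=25/14$. With $\delta_0=0$, the optimal rule is
$$M+\tau U+\frac1{\delta_1}\log\frac{\Phi\{(M+\delta_1)/\sqrt3\}}{\Phi(M/\sqrt3)}>c .$$
Its slope in $M$ lies between $2/3$ and $1$, so it gives Stage 1 less weight than pooling does.

### 4.2 Standard combination functions

Consider four level-$\alpha$ Dunnett combination tests.

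| Test | Rejects for large values of |
|---|---|
| Separate trials, $\varphi^{\rm sep}$ | $U$ |
| Pooled, $\varphi^{\rm pool}$ | $M+\tau U$ |
| Inverse normal, $\varphi^{\rm IN}$ | $\Phi^{-1}(1-P_1)+\tau U$ |
| Inverse $\chi^2$ | $-\log(P_1P_2)$ |

**Proposition 5.**

(a) *Always $\Pi(\varphi^{\rm sep})<\Pi^*$. If $\delta_0<\rho\delta_1$, then $\Pi(\varphi^{\rm IN})\le\Pi(\varphi^{\rm pool})<\Pi^*$.*

(b) *There is a single Dunnett combination test that confirms each best arm with strictly greater probability than the inverse-$\chi^2$ test, at every $\theta$ with $\max_k\theta_k>0$.*

(c) *Let $\rho=1/2$, $\delta_0=0$ and $t\in\mathbb R$. Along a sequence of designs with $K\to\infty$,*
$$\Pi^*\to\Phi(t),\qquad\limsup\Pi(\varphi^{\rm pool})\le\Phi\{(t-z_\alpha)/\sqrt2\}.$$

Part (b) concerns trials that always run Stage 2. In part (c), with $\alpha=0.025$, the optimal guarantee can tend to 90% while the pooled and inverse normal guarantees are eventually below 32%. That regime is extreme. For a few arms and customary stage sizes, the computations of Hampson and Jennison (2015) suggest that the gain over pooling is small.

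## 5 Discussion

With equal allocation, suppose the uninteresting effect is at most half the target effect. The best monotone procedure then selects the leading arm, uses Dunnett's test and combines the stages by (3.1). For binary outcomes with finitely many strata, no randomization scheme in Assumption 1 and no working model improves on it locally.

The results have three limits. Optimality is proved for exchangeable arms, which under CAR means alternatives near a common response profile, although validity does not need exchangeability. The bound in Theorem 4 uses the possibility that the control response changes between stages. For $\delta_0>\rho\delta_1$, we show that Dunnett's test is not optimal, but do not identify the maximin procedure.

---

# Supplementary Material

## S1 Known Results and Notation

We use the following published results.

**(F1)** (Karlin and Rinott, 1980.) Suppose probability densities on $\mathbb R^d$ satisfy $f_1(x)f_2(y)\le f_1(x\wedge y)f_2(x\vee y)$. Then $\int gf_1\le\int gf_2$ for bounded nondecreasing $g$. A density that satisfies the condition with $f_1=f_2$ is called MTP$_2$. Under such a density, nondecreasing functions have nonnegative covariance. A normal density whose precision matrix has nonpositive off-diagonal entries is MTP$_2$, and so is its restriction to a product of intervals.

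**(F2)** (Prékopa, 1973.) Marginals of log-concave functions are log-concave.

**(F3)** (Borell, 1975.) If $F$ is the distribution function of a 1-Lipschitz function of a standard normal vector, then $\Phi^{-1}\{F(z)\}-z$ is nondecreasing.

**(F4)** (Efron, 1965; Strassen, 1965.) Let $m'\le m$. The conditional laws of a vector of independent Bernoulli variables given totals $m'$ and $m$ can be coupled so that the first vector is at most the second.

**(F5)** (Local limit theorem; see Pitman, 1997.) Consider sums of independent Bernoulli variables whose variances diverge. After an independent uniform variable on $(-\frac12,\frac12)$ is added, the standardized sum converges to $N(0,1)$ in total variation.

**(F6)** (van der Vaart, 1998, Chapter 15.) Suppose $\log(dQ_{1n}/dQ_{0n})$ converges in law to $N(-s^2/2,s^2)$ under $Q_{0n}$. Then there are $\varepsilon_n\to0$ such that every test $\psi$ satisfies $Q_{1n}\psi\le\Psi_s(Q_{0n}\psi)+\varepsilon_n$.

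Let $R$ have the null law of $(Z_j-\rho Z_1)_{j\ge2}$, a vector independent of $Z_1$. Its covariance is $\Omega=(1-\rho)(I+\rho\mathbf 1\mathbf 1^\top)$. Both $\Sigma^{-1}$ and $\Omega^{-1}$ have nonpositive off-diagonal entries. We have $G(z)=P\{R\le(1-\rho)z\mathbf 1\}$, so $M$ has null density $K\phi G$. Define
$$G_\theta(z)=P\{R_j\le(1-\rho)z+\rho\theta_1-\theta_j\text{ for all }j\ge2\},\qquad
\ell_\theta(z)=\frac{\phi(z-\theta_1)G_\theta(z)}{K\phi(z)G(z)} .$$
Here $G_\theta(z)=P_\theta(\hat k=1\mid Z_1=z)$. Thus, for $\theta_1>0$, a Dunnett combination test satisfies
$$P_\theta(\text{confirm arm }1)=E_0[\ell_\theta(M)\Psi_{\tau\theta_1}\{a(M)\}].\tag{S.1}$$
Let $\theta^{(k)}$ have $\delta_1$ in position $k$ and $\delta_0$ elsewhere. Then $G_{\theta^{(1)}}(z)=G(z+b)$ and $\ell_{\theta^{(1)}}=\ell$. Write $\Psi=\Psi_{\tau\delta_1}$.

## S2 Proof of Theorems 1 and 2

### S2.1 Lemmas

**Lemma 1.** *Let $\omega=(K-1)(1-\rho)/\{1+(K-1)\rho\}$. Then $-\omega\le(\log G)''\le0$, and $T$ is strictly increasing.*

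**Lemma 2.** *Let $a$ and $\beta$ be nondecreasing functions into $[0,1]$.*

(i) *If $I=\{k:\theta_k\le0\}$ is nonempty, then $E_\theta[a(M)1\{\hat k\in I\}]\le E_0a(\max_{k\in I}Z_k)$.*

(ii) *On $\Theta$, the function $E_\theta[\beta(M)1\{\hat k\text{ is good}\}]$ does not decrease when a good effect is raised, a poor effect is lowered, or a poor arm is made good. It increases strictly if $\beta$ is strictly increasing. Its minimum is $E_0\{\ell(M)\beta(M)\}$, attained at each $\theta^{(k)}$.*

**Lemma 3.** *Suppose $\theta_j<\theta_1$ and $\theta_j\le\bar\theta$ for $j\ge2$. Let $P^k$ be the average of $N(\theta',\Sigma)$ over the rearrangements $\theta'$ of $\theta$ with $\theta'_k=\theta_1$. If $B_k\ge0$ and $\sum_kB_k\le B$, where $B$ is bounded and nondecreasing, then*
$$\frac1K\sum_k\int B_k\,dP^k\le E_0\{\ell_\theta(M)B(Z)\}.$$
*Equality requires $B_k=B1\{\hat k=k\}$ almost everywhere.*

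### S2.2 Main proof of Theorem 1

Fix $k$ and $z<z'$. Consider the null conditional densities of $Z_{-k}$ given $\{\hat k=k,M=z\}$ and given $\{\hat k=k,M=z'\}$. They satisfy the first condition in (F1), because the density of $Z$ is MTP$_2$ and the set where coordinate $k$ is largest is closed under $\wedge$ and $\vee$. As $\bar A$ is nondecreasing, so is $E_0(\bar A\mid\hat k=k,M=z)$. Given $M$, the index $\hat k$ is uniform. Hence $a$ is nondecreasing, and $E_0a(M)\le\alpha$.

Label the best arm 1, and put $B_k(z)=\int\varphi_k(z,u)\phi(u-\tau\theta_1)\,du$. The Neyman–Pearson lemma, applied to the test $\sum_k\varphi_k(z,\cdot)$, gives
$$\sum_kB_k\le\Psi_{\tau\theta_1}(\bar A).\tag{S.2}$$
By Lemma 3 and Jensen's inequality, the averaged power of $\varphi$ is at most
$$E_0\{\ell_\theta(M)\Psi_{\tau\theta_1}(\bar A)\}\le E_0[\ell_\theta(M)\Psi_{\tau\theta_1}\{a(M)\}].$$
By (S.1), the right side is the power of the Dunnett combination test. ∎

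### S2.3 Main proof of Theorem 2

*(a)* By Lemma 1, $a^*$ is strictly increasing. Given $Z$, a selected null arm is confirmed with probability at most $a^*(M)$. A selected good arm is confirmed with probability at least $\Psi\{a^*(M)\}$, with equality when its effect is $\delta_1$. Lemma 2 therefore gives strong control and $\Pi(\varphi^*)=\Pi^*$.

Since $\Psi_s'(a)=\exp\{-s\Phi^{-1}(a)-s^2/2\}$,
$$\ell(z)\Psi'\{a^*(z)\}=K^{-1}\exp\{\delta_1c-\delta_1^2(1+\tau^2)/2\}=:\lambda^*$$
does not depend on $z$. By strict concavity, for every $x\in[0,1]$,
$$\ell(z)\Psi(x)\le\ell(z)\Psi\{a^*(z)\}+\lambda^*\{x-a^*(z)\},\tag{S.3}$$
with equality only at $x=a^*(z)$. Taking $x=a(z)$ and using (S.1) proves optimality among Dunnett combination tests.

*(b)* For $\theta^{(1)}$, the condition $\delta_0\le\bar\theta$ is equivalent to $\delta_0\le\rho\delta_1$. Let $\bar A$ be any nondecreasing function into $[0,1]$, and let $B_k\ge0$ satisfy $\sum_kB_k\le\Psi(\bar A)+\varepsilon$ with $\varepsilon\ge0$. Lemma 3, (S.3) and $E_0\ell(M)\le1$ give
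$$\frac1K\sum_kE_{\theta^{(k)}}B_k\le\Pi^*+\lambda^*(E_0\bar A-\alpha)+\varepsilon.\tag{S.4}$$
Together with (S.2), the case $\varepsilon=0$ proves $\Pi(\varphi)\le\Pi^*$.

Equality forces $\bar A=a^*(M)$ and $B_k=\Psi\{a^*(M)\}1\{\hat k=k\}$ almost everywhere. Uniqueness in the Neyman–Pearson lemma then gives $\varphi_k=\varphi_k^*$.

*(c)* Now all entries of $\Sigma^{-1}\theta^{(k)}$ are positive, so $L_k=dP_{\theta^{(k)}}/dP_0$ is strictly increasing in every coordinate. Also $L_{\hat k}=\max_kL_k$. Let $\varphi^\circ$ select $\hat k$ and reject for large $\log L_{\hat k}+\tau\delta_1U$, with level $\alpha$ at zero. This is the likelihood ratio rule of Hampson and Jennison (2015).

Its conditional error is nondecreasing and is not a function of $M$ alone. By Neyman–Pearson uniqueness and symmetry, its power at each $\theta^{(k)}$ exceeds $\Pi^*$. By continuity, there are $\eta>0$ and $0<r<\delta_1-\delta_0$ such that its power is at least $\Pi^*+\eta$ at all points of $\Theta$ within sup-distance $r$ of some $\theta^{(k)}$.

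Up to relabelling, every other point of $\Theta$ is reached by the moves in Lemma 2(ii) from one of
$$(\delta_1+r,\delta_0,\dots,\delta_0),\quad(\delta_1,\delta_0-r,\delta_0,\dots,\delta_0),\quad(\delta_1,\delta_1,\delta_0,\dots,\delta_0).$$
So $\varphi^*$ has power at least $\Pi^*+\eta'$ there, for some $\eta'>0$. For small $\epsilon>0$, the mixture $(1-\epsilon)\varphi^*+\epsilon\varphi^\circ$ therefore has guaranteed power above $\Pi^*$. It lies in $\mathcal M_\alpha$.

If all effects are nonpositive, its FWER is at most $\alpha$ by monotonicity. Otherwise, Lemma 2(i) bounds its FWER by $(1-\epsilon)\alpha'+\epsilon$, where $\alpha'=E_0a^*(\max_{k<K}Z_k)<\alpha$. This is at most $\alpha$ for small $\epsilon$. ∎

### S2.4 Proof of lemmas

*Proof of Lemma 1.* With $\phi_\Omega$ the density of $R$,
$$G(z)=\int_{y\ge0}\phi_\Omega\{y-(1-\rho)z\mathbf 1\}\,dy .$$
This is log-concave by (F2). Since $(1-\rho)^2\mathbf 1^\top\Omega^{-1}\mathbf 1=\omega$, the function $e^{\omega z^2/2}G(z)$ is the Laplace transform of a positive measure, and hence is log-convex. This proves the bounds.

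If $b\le0$, the bounds give $T'\ge1$. If $b>0$, they give
$$1\ge T'\ge1-\frac{\omega b}{\delta_1}=\frac{1+(K-1)\delta_0/\delta_1}{1+(K-1)\rho}>0.\qquad∎$$

*Proof of Lemma 2.* Write $Z=\theta+\xi$. On $\{\hat k\in I\}$ we have $M\le\max_{k\in I}\xi_k$, which proves (i).

For (ii), fix $\xi$. If a good arm leads before one of the three moves, then a good arm leads afterwards and $M$ has not decreased. If $\beta$ is strictly increasing, each move increases the integrand with positive probability. Every point of $\Theta$ is reached from some $\theta^{(k)}$ by these moves. The value at $\theta^{(k)}$ follows from the definition of $\ell_\theta$. ∎

*Proof of Lemma 3.* Put $w=\Sigma^{-1}\theta$, so that $w_j=(\theta_j-\bar\theta)/(1-\rho)$. For $j\ge2$ we have $w_j<w_1$ and $w_j\le0$. The ratio $L_k=dP^k/dP_0$ is the average of $\exp(w'^\top z-w^\top\theta/2)$ over the rearrangements $w'$ with $w'_k=w_1$.

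Exchanging positions $j$ and $k$ of $w'$ lowers the exponent by $(w_1-w'_j)(z_k-z_j)$. Hence $L_k>L_j$ whenever $z_k>z_j$, and
$$\sum_kL_kB_k\le L_{\hat k}B .$$
This also gives the condition for equality.

Now condition on $\hat k=k$ and $M=z$ under $P_0$. The other coordinates follow $N(\rho z\mathbf 1,\Omega)$ restricted to $(-\infty,z]^{K-1}$, which is MTP$_2$. In these coordinates $L_k$ is nonincreasing and $B$ is nondecreasing. By (F1),
$$E_0(L_kB\mid\hat k=k,M=z)\le E_0(L_k\mid\hat k=k,M=z)\,E_0(B\mid\hat k=k,M=z).$$
The first factor on the right is the likelihood ratio of $(\hat k,M)$ at $(k,z)$, namely $K\ell_\theta(z)$. Taking expectations completes the proof. ∎

## S3 Proof of Theorem 3

Maximizers exist by compactness. Put $a(z)=\Phi\{-u(z)\}$ and $\beta(z)=\Phi\{\tau(z)\delta_1-u(z)\}$. We first show that both are nondecreasing.

Take $z<z'$, and use primes for values at $z'$. Adding the two optimality inequalities gives $\{\ell(z')-\ell(z)\}(\beta'-\beta)\ge0$, so $\beta\le\beta'$.

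Suppose $a'<a$. Then $a'<a\le\beta\le\beta'$, so $\tau'>0$ and $u'$ is finite. Let $x'<x\le y\le y'$ be the normal quantiles of these four numbers. Then $\tau=(y-x)/\delta_1$ and $\tau'=(y'-x')/\delta_1$. Exchange the two levels, using $(a',\beta)$ at $z$ and $(a,\beta')$ at $z'$. Both new values of $\tau$ lie in $[0,\tau']$, and the sum of the two objectives rises by
$$2\kappa(y'-y)(x-x')/\delta_1^2 .$$
Optimality forces $y=y'$, and then $(\tau',u')$ is optimal at both points. Differentiating in $u$ gives
$$\ell(z)\phi(\tau'\delta_1-u')=\lambda\phi(u')=\ell(z')\phi(\tau'\delta_1-u'),$$
which contradicts Lemma 1.

Thus $a$ and $\beta$ are nondecreasing. They determine $\tau$, so the design is measurable. Lemma 2 gives strong control and guaranteed power $E_0\{\ell(M)\beta(M)\}$.

Let a competitor have conditional error $A$, nondecreasing conditional power $B$ and conditional mean information $N$. Let $J(z)$ be the maximum of (3.2). The Neyman–Pearson lemma, averaged over any randomization, gives $\ell(M)B-\lambda A-\kappa N\le J(M)$. By Lemma 3, the competitor's guaranteed power is at most
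$$E_0\{\ell(M)B\}\le E_0J(M)+\lambda\alpha+\kappa\nu=E_0\{\ell(M)\beta(M)\}.\qquad∎$$

## S4 Proof of Theorem 4

### S4.1 Validity

Pass to a subsequence on which the response probabilities converge and the set $I$ of null arms is fixed and nonempty. Let $\mu_k=\sum_s\pi_sp_{1k}(s)$. Before recoding,
$$\hat\mu_k-\mu_k=\sum_s\hat\pi_s\{\hat p_k(s)-p_{1k}(s)\}+\sum_s(\hat\pi_s-\pi_s)p_{1k}(s).$$
Given strata and assignments, the first term obeys the Lindeberg theorem with a nonrandom limiting variance. The second term depends only on the strata and obeys the multinomial central limit theorem. Thus $\sqrt n(\hat\mu-\mu)$ is asymptotically normal, with a positive definite covariance equal to the limit of $\hat\Gamma$. The same argument applies in Stage 2, given any selected arm.

Recoding cannot raise $\hat\mu_k-\hat\mu_0$, and it leaves $\hat\Gamma$ consistent. For $k\in I$, it follows that $W_k\le\tilde W_k$, where $\tilde W_k$ has the same denominator and the centred, unrecoded numerator. Let $\tilde P$ be Dunnett's $p$-value for $(\tilde W_k)_{k\in I}$. It is asymptotically uniform, and $P_1\ge\tilde P$ whenever a null arm is selected.

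Let $g(x,v)$ denote $a^*\{F^{-1}(1-x)\}$ evaluated at $\delta_i=d_i/\sqrt{2v}$. The constant $c$ is continuous in $v$, because $T(M)+\tau U$ varies continuously with $v$ and has a continuous, strictly increasing distribution function. So $g$ is continuous. It is nonincreasing in $x$, and $\int_0^1g(x,v)\,dx=\alpha$. Convergence of the Stage 2 distribution function is uniform, so
$$\mathrm{FWER}\le E\,g(\tilde P,\hat v_0)+o(1)\longrightarrow\alpha .$$

### S4.2 Attainment

Take any sequence in $\mathcal P_n(p)$ in which every arm is good or poor. Along a subsequence, arm 1, say, is good. Each standard error is $\sigma_n\{1+o_p(1)\}$, where $\sigma_n=\sqrt{2v/n}$, and the estimated correlations tend to $1/2$. Let $\xi_n$ be the vector of estimation errors divided by $\sigma_n$. It converges in law to $N(0,\Sigma)$.

We have $W_1\ge\xi_{n1}+\delta_1+o_p(1)$. For poor $j$, we have $W_j\le\xi_{nj}+\delta_0+o_p(1)$. Consider the event
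$$\xi_{n1}+\delta_1>\max_{j\ge2}\xi_{nj}+\delta_0 .$$
On it, apart from a set of vanishing probability, a good arm is selected and $F^{-1}(1-P_1)\ge\xi_{n1}+\delta_1+o_p(1)$. Given a good selection, $U$ is bounded below by an asymptotically $N(\tau\delta_1,1)$ variable. Hence $\liminf_n\Pi_n(\hat\varphi_n)\ge\Pi^*$.

### S4.3 Upper bound

*Step 1: a submodel.* For small $t$, obtain $p^t(s)$ by adding a constant to $\operatorname{logit}p(s)$, chosen so that $\sum_s\pi_s\{p^t(s)-p(s)\}=t$. The constant is $t/v+O(t^2)$.

Let $h\in\mathbb R$ and $\theta\in\{0,\theta^{(1)},\dots,\theta^{(K)}\}$, and set $\theta_0=0$. In Stage 1, take $p_{1j}=p^{\sigma_n(h+\theta_j)}$. In Stage 2, take $p_{2j}=p$ if $\theta=0$, and $p_{2j}=p^{\sigma_n(\theta_j-\delta_1/2)}$ otherwise. Then $\Delta_j=\sigma_n\theta_j$. For bounded $h$ and large $n$, these distributions lie in $\mathcal P_n(p)$.

*Step 2: Stage 2.* Let $Q_{0n}$ be the Stage 2 law when $\theta=0$. Let $Q_{1n}$ be its law when $\theta=\theta^{(k)}$ and arm $k$ is selected. Neither depends on $h$ or $k$. A Taylor expansion of the Bernoulli log-likelihood shows that (F6) applies with
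$$s^2=\lim 2n_2v\{\sigma_n\delta_1/(2v)\}^2=\tau^2\delta_1^2 .$$
Given the reported Stage 1 data, let $A_n$ be the probability of any confirmation under $Q_{0n}$. Let $B_{nk}$ be the probability of selecting and confirming arm $k$ under $Q_{1n}$. Then
$$\sum_kB_{nk}\le\Psi(A_n)+\varepsilon_n.\tag{S.5}$$

*Step 3: reduction to totals.* Let $D$ denote the Stage 1 strata and assignments, and let $m=(m_0,\dots,m_K)$ be the numbers of successes. Given $(D,m)$, the arms are independent and their law is free of $(h,\theta)$. Replace $A_n$ and $B_{nk}$ by their conditional expectations given $(D,m)$, and set them to zero at impossible totals. By Jensen's inequality, (S.5) still holds.

Let $e_j(D)$ be the sum of $p(s)$ over the patients in arm $j$. Let the $V_j$ be independent and uniform on $(-\frac12,\frac12)$, and put
$$X_j=\{m_j+V_j-e_j(D)\}/(n\sigma_n).$$
Rounding recovers $m_j$ as a nondecreasing function of $X_j$, so we may regard $A_n$ and $B_{nk}$ as functions of $(D,X)$. By (F5) and Assumption 1, the law of $(D,X)$ is within $o(1)$ in total variation of the law under which the $X_j$ are independent $N(h+\theta_j,\frac12)$ variables, independent of $D$.

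*Step 4: recoding yields monotonicity.* Let $\mathcal B=[-C,C]^{K+1}$ and
$$\bar A_n(D,x)=\max\{A_n(D,x'):x'\in\mathcal B,\ x'_0=x_0,\ x'\le x\},$$
where an empty maximum is zero. This function is nondecreasing in $x_1,\dots,x_K$, and $\bar A_n\ge A_n$ on $\mathcal B$.

When $X\in\mathcal B$, choose a maximizer whose totals $m'\le m$ are possible. By (F4), applied arm by arm, successes can be changed to failures so that the reported outcomes have the conditional law corresponding to $(D,m')$. The control arm is untouched. At most $K(2Cn\sigma_n+1)=O(\sqrt n)$ outcomes change, so this is a recoding. Robust level therefore gives, for each $h$,
$$E_{h,0}\big[\bar A_n(D,X)1\{X\in\mathcal B\}\big]\le\alpha+o(1).\tag{S.6}$$

*Step 5: removing the baseline.* We use the averaging argument of the Hunt–Stein theorem. Let $h$ be uniform on $[-H,H]$. In the normal approximation, $Z=(X_k-X_0)_{k\ge1}$ has law $N(\theta,\Sigma)$, and $(X_0-h,Z)$ is independent of $h$. Shifting the uniform law by $x$ changes it by at most $|x|/(2H)$ in total variation. So the law of $(X_0,Z)$ is within $1/H$ of that of $(h,Z)$.

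Put $x(h,z)=(h,h+z_1,\dots,h+z_K)$. Averaging over $D$ and $h$, define
$$A'_n(z)=E\,\bar A_n\{D,x(h,z)\},\qquad B'_{nk}(z)=E\big[B_{nk}\{D,x(h,z)\}1\{x(h,z)\in\mathcal B\}\big].$$
Then $A'_n$ is nondecreasing, and Jensen's inequality gives $\sum_kB'_{nk}\le\Psi(A'_n)+\varepsilon_n$.

Given $\eta>0$, choose $H$ and then $C$ so that $1/H+P(X\notin\mathcal B)<\eta$ in each of the finitely many averaged normal models. By (S.6), Step 3 and Fatou's lemma for bounded sequences,
$$E_0A'_n\le\alpha+\eta+o(1),\qquad \Pi_n(\varphi_n)\le E_{\theta^{(k)}}B'_{nk}+\eta+o(1)\quad\text{for each }k.$$
Inequality (S.4) now yields $\limsup_n\Pi_n(\varphi_n)\le\Pi^*+(1+\lambda^*)\eta$. Let $\eta\downarrow0$.

By S4.1, this bound applies to $\hat\varphi_n$. Together with S4.2, it gives $\Pi_n(\hat\varphi_n)\to\Pi^*$. ∎

## S5 Proof of Proposition 5

### S5.1 Lemmas

Write a Dunnett combination test as $U>u(M)$, with $u$ nonincreasing. For $m>0$ and $z_0$ with $u(z_0)$ finite, let $l(z)=u(z_0)-m(z-z_0)/\tau$. Define the *$m$-flattening* of $u$ at $z_0$ to be $\min(u,l)$ on $z\le z_0$ and $\max(u,l)$ on $z>z_0$. It is again nonincreasing.

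**Lemma 4.** *Let $\theta_1=\max_k\theta_k>0$. Then $\log\ell_\theta(z)-m\theta_1z$ is nonincreasing for $m=1+\omega$. If $\theta_j\le\rho\theta_1$ for all $j\ge2$, this also holds for $m=1$.*

**Lemma 5.** *Suppose $\theta_1>0$ and $\log\ell_\theta(z)-m\theta_1z$ is nonincreasing. An $m$-flattening that preserves the level does not lower the probability of confirming arm 1 at $\theta$. It raises that probability if it changes the rejection region on a set of positive measure.*

### S5.2 Main proof of Proposition 5

*(a)* Since $a^*$ is not constant, the equality condition in (S.3) gives $\Pi(\varphi^{\rm sep})<\Pi^*$. If $b>0$, then $T(z)-z$ is positive and tends to zero as $z\to\infty$, so it is not constant. The same condition then gives $\Pi(\varphi^{\rm pool})<\Pi^*$.

The maximum $M$ is a 1-Lipschitz function of a standard normal vector. By (F3), the inverse normal boundary minus the pooled boundary is nonincreasing. The boundaries are continuous and the levels are equal, so they cross. The pooled boundary is then the 1-flattening of the inverse normal boundary at a crossing point. Lemmas 4 and 5 at $\theta^{(1)}$, together with Lemma 2, give $\Pi(\varphi^{\rm IN})\le\Pi(\varphi^{\rm pool})$.

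*(b)* The inverse-$\chi^2$ test rejects when $P_1P_2<c_\alpha$. Put $z_F=F^{-1}(1-c_\alpha)$. The boundary is
$$u(z)=\Phi^{-1}[1-c_\alpha/\{1-F(z)\}]\quad\text{for }z<z_F,$$
and $u(z)=-\infty$ for $z\ge z_F$.

The level of its $(1+\omega)$-flattening is continuous in $z_0<z_F$ and tends to 1 as $z_0\uparrow z_F$. Every such flattening removes a set of positive measure beyond $z_F$. Since $u'(z)\to0$ as $z\to-\infty$, it adds nothing when $z_0$ is sufficiently negative, and its level is then below $\alpha$. Some $z_0$ therefore gives level exactly $\alpha$. Lemmas 4 and 5 show that this test has the stated property.

*(c)* Write $Z_k=\theta_k+(N_k-N_0)/\sqrt2$, with the $N_k$ independent standard normal. Let $m_K$ be the median of $\max_{1\le k\le K}N_k$. This maximum differs from $m_K$ by $o_p(1)$, and the same holds with one index omitted. Take $\delta_1=(m_K+t)/\sqrt2$ and $\tau=\delta_1^{-3/4}$.

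At $\theta^{(1)}$, arm 1 leads with probability tending to $\Phi(t)$. This probability bounds $\Pi^*$ above. Since $\tau\delta_1\to\infty$, we also have $\Pi(\varphi^{\rm sep})\to\Phi(t)$. Hence $\Pi^*\to\Phi(t)$.

At $\theta=0$, the variable $\sqrt2(M+\tau U)-m_K$ converges in law to $N(0,1)$. At $\theta^{(1)}$, let $U$ be the Stage 2 statistic for arm 1. Since $\tau^2\delta_1\to0$, the variable $\sqrt2(Z_1+\tau U)-m_K$ converges in law to $N(t,2)$. The bound for the pooled test follows. ∎

### S5.3 Proof of lemmas

*Proof of Lemma 4.* For a vector $d\ge0$, put $V=t\mathbf 1+d-R$. Then
$$\frac{P(R\le t\mathbf 1)}{P(R\le t\mathbf 1+d)}=P(V\ge d\mid V\ge0).$$
Because $\mathbf 1$ is an eigenvector of $\Omega$, increasing $t$ tilts the MTP$_2$ law of $V$ given $V\ge0$ by an increasing function of $\mathbf 1^\top V$. By (F1), the ratio is nondecreasing in $t$.

Taking $d_j=\theta_1-\theta_j$ shows that $G_\theta(z)/G(z-\theta_1)$ is nonincreasing. Lemma 1 then gives
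$$(\log\ell_\theta)'(z)\le\theta_1+(\log G)'(z-\theta_1)-(\log G)'(z)\le(1+\omega)\theta_1 .$$
Under the second hypothesis, take $d_j=\rho\theta_1-\theta_j$. Then $G_\theta/G$ is nonincreasing, so $(\log\ell_\theta)'\le\theta_1$. ∎

*Proof of Lemma 5.* The power is the null integral, over the rejection region, of
$$\Lambda(z,y)=\ell_\theta(z)\exp(\tau\theta_1y-\tau^2\theta_1^2/2).$$
By hypothesis, $\Lambda\{z,l(z)\}$ is nonincreasing in $z$. Added points have $z\le z_0$ and $y>l(z)$, so $\Lambda>\Lambda\{z_0,u(z_0)\}$ at each of them. Removed points have $z>z_0$ and $y\le l(z)$, so $\Lambda\le\Lambda\{z_0,u(z_0)\}$ at each of them. The two sets have equal null probability, which proves the claim. ∎
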